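# The cost of the climb: Learning staircase functions is inherently sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbe, Boix-Adserà, Brennan, Bresler and Nagaraj proved that sparse functions on $\{\pm1\}^n$ with the staircase property can be learned in polynomial time by training $n$ layers one after another. We show that, under hardness assumptions, no algorithm can avoid this sequential cost. We construct an explicit $\pm1$-valued staircase function such that any learner for it, working from noiseless uniform examples, can be used to evaluate arbitrary circuits. Assuming that low-noise learning parity with noise (LPN) is hard, staircases are therefore learnable with polynomial work in polylogarithmic parallel time if and only if $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$. If, in addition, iterating a small circuit admits no polynomial parallel speedup, then parallel time $n^{1-\beta}$ is impossible for every $\beta>0$. The greedy algorithm takes parallel time $O(n\log n)$. Under quasi-polynomial versions of the assumptions, the lower bound persists up to work $n^{\Omega(\log n)}$. This is also tight, since work $n^{O(\log n)}$ allows polylogarithmic time.

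## 1 Introduction

Neural networks often acquire features in stages, with simple ones preceding the complex ones built from them. Abbe et al. [1] introduced staircase functions as a model of this behavior. Their proof trains one layer for each degree, and in their experiments the Fourier coefficients of the network rise one at a time. These results describe particular training procedures, and leave open the following question:

> *Must a staircase be climbed step by step, or can a learner with more width, more data or a better algorithm reach the top in a few stages?*

A convincing lower bound should meet three requirements. (1) *The same data*: as in [1], the inputs should be uniform and the labels exact. (2) *Arbitrary learners*: it should go beyond statistical queries, because SGD with fine enough precision can simulate any efficient sample-based algorithm [2]. (3) *Arbitrary hypotheses*: it should not depend on how the learner represents its answer. Our lower bound meets all three.

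For $g:\{\pm1\}^n\to\mathbb R$, write $g=\sum_S\hat g(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. The *support* of $g$ is the family of sets $S$ with $\hat g(S)\ne0$. Two examples show why the question is delicate.

**A staircase that can be skipped.** The basic example in [1] is $S_k=x_1+x_1x_2+\dots+x_1\cdots x_k$, with the variables in an unknown order. Its square contains the monomials $x_2x_3,x_3x_4,\dots,x_{k-1}x_k$. One round of degree-two statistics of the label and its square therefore reveals every step at once.

**A staircase that cannot.** To defeat squaring, let some address bits select a single term of $S_k$ as the label. This function can still be learned in parallel, now by linear algebra over $\mathbb F_2$. We defeat linear algebra by growing $\Theta(\log n)$ parities side by side and revealing only a majority of majorities of their values. After a small adjustment the result is again a staircase, and we prove that learning it is as hard to parallelize as general computation.

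**Main results.** We work with the following class.

**Definition 1.1** (Staircase property [1]). A function has the $[1/M,M]$-staircase property if its nonzero Fourier coefficients have magnitudes in $[1/M,M]$, and each set of size at least two in its support remains in the support after some element is deleted. It is $s$-sparse if its support contains at most $s$ sets.

Let $\mathcal S_n$ be the class of $n^3$-sparse functions $\{\pm1\}^n\to\{\pm1\}$ with the $[n^{-2},n^2]$-staircase property. Theorem 2.2 of [1] learns this class in polynomial time. We measure work by circuit size, and parallel time by circuit depth.

**Theorem 1.2** (Informal statement of Theorem 2.4 and Proposition 3.1). *Assume that low-noise LPN is hard. Then learning $\mathcal S_n$ is $\mathsf P$-hard. If iterated computation cannot be parallelized, polynomial-size learners need depth $n^{1-o(1)}$, and depth $O(n\log n)$ suffices. Under quasi-polynomial versions of the assumptions, the required depth falls from nearly linear to polylogarithmic at size $n^{\Theta(\log n)}$.*

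For a network of polynomial size, the number of layers times the number of gradient steps must thus be $n^{1-o(1)}$. This holds for every architecture and initialization, and for any polynomial batch size and number of bits of precision.

### 1.1 Related Work

**Staircases and their extensions.** The merged-staircase property and the leap complexity [3, 4] govern the learning of functions of few relevant variables. In that setting, transforming the labels can shorten the hierarchy [5], and our observation about $S_k^2$ is an instance of this idea. The lower bounds of [6] use symmetry to show that certain functions lacking staircase structure are hard for fully connected networks. We study functions that have the structure and are efficiently learnable.

**Depth in hierarchical learning.** Daniely [7] and Ren, Wang and Lee [8] prove learning guarantees for deep hierarchies. The closest lower bound we know is in [8]. It shows that certain generalized staircases, learnable with logarithmically many layers, cannot be approximated by constant-depth networks with smooth activations and controlled spectral norms. Our target has circuits of logarithmic depth, so representing it is easy. The obstacle is finding it, and our bound is nearly linear, though conditional.

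**Parallel learning.** Vitter and Lin [9] studied parallel PAC learning and proved hardness results that depend on the hypothesis representation. Lower bounds on adaptivity are known in oracle models, including statistical queries [10] and boosting [11, 12]. They do not constrain a learner that can process the examples freely.

**Sequential problems in cryptography.** Time-lock puzzles were introduced in [13]. Bitansky et al. [14] construct them from randomized encodings and languages that do not parallelize, and we follow their strategy of hiding a worst-case computation in a random-looking instance. One could make an artificial sequential learning problem by writing into the labels a puzzle that hides the key of a pseudorandom function. Such a function is not sparse, let alone a staircase.

**Sources of the techniques.** Representing a wire by two keys comes from garbled circuits [15], which have been instantiated with LPN [16]. We use Bennett's reversible pebbling [17] to save memory. Simulating dependent noise from independent LPN noise is studied in [18], and combinations of majority and parity were proposed as hard learning problems in [19].

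### 1.2 Organization

Section 2 gives the model, the hard function, the theorem and a proof overview. Section 3 gives matching upper bounds and the consequence for neural networks. Section 4 discusses limitations. The appendices contain the full proof of the lower bound.

## 2 Staircase functions cannot be learned in parallel

Logarithms are in base two, and $n$ ranges over large powers of two. We identify $b\in\mathbb F_2$ with $(-1)^b$, and write $|\nu|$ for Hamming weight.

### 2.1 Learners

A *learner* is a Boolean circuit with gates of fan-in at most two, one circuit for each $n$. It receives $m$ examples $(X_i,g(X_i))$, a test point $X^*$ and random bits, and outputs a sign $\hat y$. The points $X_1,\dots,X_m,X^*$ are independent and uniform. The size counts the inputs, so it bounds $m$. The depth includes both training and prediction.

The *advantage* on $g$ is $\mathbb E[\hat y\,g(X^*)]$. The advantage on $\mathcal S_n$ is its minimum over the class. The advantage on the *orbit* of $g$ is its average over all permutations of the variables of $g$. A lower bound for the orbit of one member of $\mathcal S_n$ implies a lower bound for $\mathcal S_n$.

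### 2.2 Assumptions

**Assumption 2.1** (Low-noise LPN). There is $\delta\in(0,1)$ with the following property. Draw $\mathbf s\in\mathbb F_2^\ell$ uniformly, and consider independent samples $(\mathbf a,\langle \mathbf a,\mathbf s\rangle+\xi)$ with $\mathbf a$ uniform and $\xi\sim\mathrm{Ber}(\ell^{-\delta})$. For every constant $C$ and all large $\ell$, no circuit of size $\ell^C$ distinguishes these samples from uniform vectors with acceptance probabilities differing by more than $\ell^{-C}$.

The case $\delta=1/2$ is the noise regime of Alekhnovich's cryptosystem [20]. Any smaller $\delta$ gives a weaker assumption and suffices here.

**Assumption 2.2** (Iteration is sequential). For all constants $\beta,\gamma>0$ there are circuits $F_\lambda$, of size $O(\lambda^\gamma)$ and with equally many inputs and outputs, whose $\lambda$-fold iterates have no circuits of size $\lambda^{O(1)}$ and depth $O(\lambda^{1-\beta})$.

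This is a worst-case form of the sequentiality assumptions made for repeated squaring and iterated hashing [13, 21]. The *quasi-polynomial versions* of the two assumptions replace the size bounds by $\ell^{C\log\ell}$ and $\lambda^{O(\log\lambda)}$.

### 2.3 Target function

Let $N$ be odd and $d=3N$. Split $v\in\mathbb F_2^d$ into $N$ blocks $v^{(1)},\dots,v^{(N)}$ of three bits, and put
$$\Psi(v)=\mathrm{maj}\big(\mathrm{maj}(v^{(1)}),\dots,\mathrm{maj}(v^{(N)})\big)\in\mathbb F_2 .$$
Let $k=n/4$. The $n$ input bits consist of $\log k$ address bits $a$, which encode a number $t\in[k]$, one more bit $a_0$, a string $\omega\in\mathbb F_2^k$, and the remaining bits $x$. For $0\le j<k$, define $d$ interleaved prefix parities by
$$v_j(x)_i=\sum_{l\le d+j,\ \ l\equiv i \ (\mathrm{mod}\ d)}x_l,\qquad i\in[d].$$
The target is
$$G_{n,d}(a,a_0,\omega,x)=(-1)^{\omega_1+\dots+\omega_t}\cdot\begin{cases}(-1)^{x_1x_2\cdots x_d}&\text{if }t=1,\\ (-1)^{\Psi(v_{t-2+a_0}(x))}&\text{if }t\ge2.\end{cases}$$
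The case $t=1$ supplies the lowest steps. The bits $\omega$ and $a_0$ prevent cancellations between steps.

**Lemma 2.3.** *If $2^d\le n$, then $G_{n,d}\in\mathcal S_n$.*

### 2.4 Theoretical result

**Theorem 2.4.** *Suppose that Assumption 2.1 holds.*

1. *Fix $\epsilon\in(0,1)$. There are learners of polynomial size, polylogarithmic depth and advantage $\epsilon$ on $\mathcal S_n$ if and only if $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.*
2. *Suppose that Assumption 2.2 also holds, and fix $0<\beta<r\le1$. For some $d=\Theta(\log n)$ with $2^d\le n$, no learners of polynomial size and depth $O(n^{r-\beta})$ have advantage $\Omega(n^{r-1})$ on the orbit of $G_{n,d}$.*
3. *Under the quasi-polynomial versions of both assumptions, item 2 holds for learners of size $n^{c\log n}$, where $c>0$ depends only on $\beta$ and $\delta$.*

The case $r=1$ says that constant advantage requires nearly linear depth. The case $r<1$ says that partial progress has a nearly proportional cost.

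### 2.5 Proof overview

Given a circuit and its input, we define a permuted copy of $G_{n,d}$ whose ordering of the variables records the value of every gate. We then produce labeled examples of this function *without evaluating the circuit*. A learner that predicts the function does the evaluation for us.

**Step 1: Storing a bit.** Suppose that a parity takes one variable from each of several pairs. The choices are given by a key $K+b\Delta$, where we know $K$ and $\Delta$ but not the gate value $b$. We then know the parity up to the term $b\langle u,\Delta\rangle$, where $u$ lists the sums of the pairs. By drawing $u$ with a prescribed value of $\langle u,\Delta\rangle$, we control how $b$ acts on the parity. If we violate the prescription with small probability, these vectors $u$ are LPN samples and look uniform.

**Step 2: Computing a gate.** While the key of a new gate $w$ is being appended, only part of $\Delta$ is involved, perhaps one bit. LPN offers no protection then, so the corresponding inputs must be truly uniform. They shift the vector of $d$ parities by $b_w\sigma$, for a vector $\sigma$ that we do not control. For an AND gate, the four values of its arguments give four possible parity vectors. By Step 1 we may choose these freely, provided that they sum to $\sigma$. The inner majorities let us give all four the same label while keeping each one uniformly distributed.

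**Step 3: Making the labels exact.** The LPN errors also move the parity vector, and one error can change a majority. We therefore choose, for each example, a new basis of $\mathbb F_2^d$ in which the errors occur. In this basis, any $\Theta(d)$ or fewer errors leave the outer majority unchanged. A wrong label then has probability $n^{-\Omega(\log n)}$, so the learner never sees one.

**Erasure.** Every stored bit contributes errors, so the keys must be longer than the number of stored bits. To obtain the exponent $1$, we erase a bit that is no longer needed by appending the other variable of each of its pairs. Erasure is legal under the same conditions as writing, which leads to reversible pebbling.

## 3 Tightness and Consequences

### 3.1 Matching upper bounds

**Proposition 3.1.** *The class $\mathcal S_n$ has learners with advantage $1-o(1)$ of (a) polynomial size and depth $O(n\log n)$, and (b) size $n^{O(\log n)}$ and polylogarithmic depth.*

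*Proof.* (a) This is the greedy strategy underlying [1]. With $O(n^7)$ examples, Hoeffding's inequality shows that with probability $1-o(1)$ all $2^n$ empirical Fourier coefficients are accurate to $1/(3n^3)$. Comparing a magnitude with $1/(2n^2)$ then tests membership in the support.

Test the sets of size at most one. Given the support sets of size $i$, test all their one-element extensions in parallel, and remove duplicates by sorting. The staircase property ensures that this finds all support sets of size $i+1$. Each of the $n$ rounds has depth $O(\log n)$. The resulting empirical expansion is within $1/3$ of $g$ everywhere, so its sign equals $g$.

(b) An $s$-sparse $\pm1$-valued function has $\mathbb F_2$-degree at most $D=\log(s+1)$ [22]. Distinct polynomials of degree at most $D$ differ on at least a $2^{-D}$ fraction of the cube. By a union bound, $n^{O(\log n)}$ examples determine the polynomial with probability $1-o(1)$. Its coefficients solve a linear system over $\mathbb F_2$. Such systems can be solved in size polynomial, and depth polylogarithmic, in their dimensions [23, 24]. ∎

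Thus the exponent $1$ in the depth and the order $\log n$ in the exponent of the size are both optimal.

### 3.2 Neural networks

Consider a network with $L$ layers and polynomially many weights, trained for $R\ge1$ steps with polynomial batch size and polynomially many bits of precision. Suppose that the activation, the loss, their derivatives and the update rule have polynomial-size circuits of polylogarithmic depth. This includes SGD on the square loss with ReLU or quadratic activations.

Training followed by prediction is then a learner of depth $LR\cdot\mathrm{polylog}(n)$. Any random initialization can be fixed to its best value for the orbit. Under Assumptions 2.1 and 2.2, constant advantage on $\mathcal S_n$ is therefore impossible when $LR=O(n^{1-\beta})$. The same conclusion holds for larger classes, such as the composable chains of [1] and the hierarchical staircases of [8] with unrestricted hierarchy depth.

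## 4 Limitations

The lower bounds are conditional. By Proposition 3.1(a), an unconditional bound against polylogarithmic depth would separate $\mathsf P$ from $\mathsf{NC}/\mathrm{poly}$. We do not know whether constant-noise LPN suffices. For networks we bound the product $LR$, and make no claim about either factor alone. The result concerns a designed staircase, and the example $S_k$ shows that it does not extend to every staircase. Our constants are small, so the statement is asymptotic.

## A Formal Statement of the Reduction

### A.1 Basic definitions

Each node $w$ of a circuit has at most two distinct predecessors $u,u'$, and its value is
$$b_w=f_0+f_1b_u+f_2b_{u'}+f_3b_ub_{u'}\tag{1}$$
for coefficients in $\mathbb F_2$ that depend on $w$. A missing predecessor has value $0$. At an input node, $f_0$ is the input bit and the other coefficients vanish.

A *pebbling* starts with no pebbles. Each move places or removes a pebble on a node whose predecessors are all pebbled. At the end the output node must be pebbled. The pebbling *uses $W$ pebbles* if at most $W$ are present at any time.

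Fix $\alpha\in(0,1)$, take $\delta$ from Assumption 2.1, and set
$$\kappa=\alpha\delta/8,\qquad c=\kappa^2/500,\qquad \ell=\lceil n^{\alpha/2}\rceil,\qquad \rho=2\ell^{-\delta}\le 2n^{-4\kappa}.$$
Let $N$ be the largest odd integer with $2^{3N}\le n^\kappa$, and let $d=3N$ and $h=N/200$.

**Theorem A.1.** *Under Assumption 2.1, let $\mathcal L_n$ be polynomial-size learners with advantage at least $\epsilon=\epsilon(n)$ on the orbit of $G_{n,d}$. The following holds for all large $n$. If a circuit has a pebbling with $W\le n^\kappa$ pebbles and $T\le\epsilon n^{1-\alpha}$ moves, then it computes the same function as a majority of $O(n^3)$ possibly negated copies of $\mathcal L_n$. Each input of each copy is a constant, an input bit of the circuit, or its negation.*

*Under the quasi-polynomial version of Assumption 2.1, the learners may have size $n^{c\log n}$.*

### A.2 Proof organization

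Appendix B proves Lemma 2.3 and two properties of $\Psi$. Appendix C constructs the example generator, and shows that its labels are correct and its inputs look uniform. Appendix D deduces Theorems A.1 and 2.4.

## B Properties of the target function

### B.1 The target is a staircase (Lemma 2.3)

*Proof.* Expand $(-1)^{\Psi}=\sum_{I\subseteq[d]}\psi_I\chi_I$. Each nonzero $\psi_I$ has magnitude at least $2^{1-d}$. Let $P_j^I$ be the set of variables occurring in the parities $v_j(x)_i$ with $i\in I$. This set determines $I$, and it is obtained from $P_{j-1}^I$ by adding at most one variable.

Let $\Omega_t=\{\omega_1,\dots,\omega_t\}$. The indicator of address $t$ has coefficient $\pm1/k$ on every set $E$ of the bits of $a$. Different addresses contribute different monomials because of the factor $\chi_{\Omega_t}$. The support is therefore as follows.

- For $t=1$, it contains $E\cup\Omega_1\cup J$ for every $E$ and every $J\subseteq\{x_1,\dots,x_d\}$. Indeed, every coefficient of $(-1)^{x_1\cdots x_d}$ has magnitude at least $2^{1-d}$.
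- For $t\ge2$ and $\psi_I\neq0$ with $P_{t-1}^I=P_{t-2}^I$, it contains $E\cup\Omega_t\cup P_{t-2}^I$, with coefficient $\pm\psi_I/k$.
- For $t\ge2$ and $\psi_I\ne0$ with $P_{t-1}^I\ne P_{t-2}^I$, it contains $E\cup\Omega_t\cup P_j^I$ for $j\in\{t-2,t-1\}$, both with and without $a_0$. The coefficients are $\pm\psi_I/(2k)$.

There are at most $4k^22^d\le n^3$ sets, and the magnitudes lie between $2^{-d}/k\ge n^{-2}$ and $1$.

Deleting $a_0$ or an element of $E$ keeps a set in the support. If neither is present and $t\ge2$, we pass from $\Omega_t\cup P^I_{t-1}$ to $\Omega_t\cup P^I_{t-2}$ when these differ, and from $\Omega_t\cup P^I_{t-2}$ to $\Omega_{t-1}\cup P^I_{t-2}$. If $t=1$, we delete an element of $J$. This covers every support set except $\{\omega_1\}$. ∎

### B.2 Four points with a prescribed sum

Let $\mathbb B=\{000,100,010,001\}$. Every block $y\in\mathbb F_2^3$ is uniquely $\mathrm{maj}(y)\cdot111+o$ with $o\in\mathbb B$. Applying this to all blocks splits $v\in\mathbb F_2^d$ into a *type* in $\mathbb F_2^N$ and a *remainder* in $\mathbb B^N$. Let $\mathcal C_\tau$ be the set of vectors of type $\tau$. On this set $\Psi=\mathrm{maj}(\tau)$.

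**Lemma B.1.** *For every $\tau\in\mathbb F_2^N$ and $\sigma\in\mathbb F_2^d$, there is a random quadruple $(p_{00},p_{01},p_{10},p_{11})$ with sum $\sigma$ in which each point is uniform on $\mathcal C_\tau$.*

*Proof.* Treat the blocks independently. The types cancel in the sum, so we only need four remainders with a given sum $y\in\mathbb F_2^3$.

If $y=000$, take four copies of a uniform element of $\mathbb B$. If $y=111$, take the four elements of $\mathbb B$. Otherwise $y=o'+o''$ for distinct $o',o''\in\mathbb B$, and we take $(o',o'',o,o)$ with $o$ uniform among the other two elements. After a uniform shuffle, each position is uniform on $\mathbb B$ in all three cases. ∎

### B.3 A basis in which errors are harmless

Write $\nu\in\mathbb F_2^d$ as $(\nu^0,\nu^1,\nu^2)$, with each part in $\mathbb F_2^N$.

**Claim B.2.** *For large $N$ and every $\tau$, there is $C_\tau\in\mathbb F_2^{N\times d}$ whose first $N$ columns are independent, such that for all $1\le|\nu|\le h$, the vector $\tau+C_\tau\nu$ differs from $\mathrm{maj}(\tau)$ in fewer than $N/2-h$ positions.*

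*Proof.* Let $Z$ be the set of minority positions of $\tau$, so $|Z|<N/2$. For $i\notin Z$ set $(C_\tau\nu)_i=\nu_i^0$. Choose the rows in $Z$ uniformly and independently. The first $N$ columns are independent exactly when a uniform $|Z|\times|Z|$ submatrix is invertible. This has probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$.

Fix $\nu$ with $1\le|\nu|\le h$. Outside $Z$ there are at most $h$ disagreements. Inside $Z$ their number is $\mathrm{Bin}(|Z|,1/2)$, which exceeds $3N/8$ with probability at most $e^{-N/16}$ by Hoeffding's inequality. Note that $3N/8+h<N/2-h$.

There are at most $(ed/h)^h=(600e)^{N/200}\le e^{N/25}$ choices of $\nu$. Since $e^{N/25-N/16}<1/4$ for large $N$, some matrix has both properties. ∎

**Lemma B.3.** *Let $N$ be large, and let $\nu\in\mathbb F_2^d$ be random with $\mathbb P[\nu\ne0]\le2^{-N-2}$. There is a random pair $(\tau,B)$, where $B$ is an invertible $d\times d$ matrix, such that:*

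1. *$\Psi(p+B\nu')=\mathrm{maj}(\tau)$ for every $p\in\mathcal C_\tau$ and every $\nu'$ with $|\nu'|\le h$.*
2. *If $p$ is uniform on $\mathcal C_\tau$ given $(\tau,B)$, and $\nu$ is independent of $(\tau,B,p)$, then $p+B\nu$ is exactly uniform on $\mathbb F_2^d$.*

*Proof.* We choose the law of $\tau$ at the end. Given $\tau$, draw $\zeta^1,\zeta^2\in\mathbb F_2^N$ uniformly, and define block $i$ of $B\nu$ to be
$$\big((C_\tau\nu)_i+\zeta_i^1\nu_i^1+\zeta_i^2\nu_i^2\big)\cdot111+\nu_i^1\cdot100+\nu_i^2\cdot010 .$$
The vectors $111,100,010$ form a basis. So $B\nu=0$ forces $\nu^1=\nu^2=0$, and then $\nu^0=0$ by Claim B.2. Hence $B$ is invertible.

Say that $\nu$ *touches* block $i$ if $(\nu_i^1,\nu_i^2)\ne(0,0)$. On untouched blocks, the type of $p+B\nu$ agrees with $\tau+C_\tau\nu$. A vector of weight at most $h$ touches at most $h$ blocks. Claim B.2 thus gives item 1 for nonzero vectors, and the zero vector is immediate.

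For item 2, condition on $\tau$ and $\nu$. The blocks of $p+B\nu$ are then independent. An untouched block has a fixed type and a uniform remainder. A touched block is the sum of a constant, a uniform element of $\mathbb B$, and an independent uniform multiple of $111$, so it is uniform on $\mathbb F_2^3$. Thus the remainder of $p+B\nu$ is uniform and independent of its type. It remains to make the type uniform.

Let $Q$ be the transition matrix from $\tau$ to the type of $p+B\nu$, and let $\eta=2^{-N-2}$. Its diagonal entries are at least $1-\eta$, so $I-Q$ has norm at most $2\eta$ on row vectors with the $\ell_1$ norm. With $\phi_0$ the uniform distribution, put
$$\phi=\phi_0\sum_{i\ge0}(I-Q)^i .$$
Then $\phi Q=\phi_0$, and $\|\phi-\phi_0\|_1\le 2\eta/(1-2\eta)\le2^{-N}$. Hence $\phi$ is nonnegative. Its entries sum to one because $Q$ is stochastic. Drawing $\tau\sim\phi$ proves item 2. ∎

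## C Correctness of GenerateExample: exact labels and pseudorandom inputs

Fix a circuit, a pebbling as in Theorem A.1, and an input to the circuit.

### C.1 Encoding the computation as a staircase

Each placement of a pebble creates a new *register* $z$, which lasts until that pebble is removed. Let $b_z$ be the value of its node. There are at most $T$ registers. The final register on the output node is called $\mathrm{out}$.

Call the first $d$ coordinates of $x$ the *pad*. Give each register two $d\times(\ell+1)$ arrays $X_z^0,X_z^1$ of further coordinates, and put $U_z=X_z^0+X_z^1$. The remaining coordinates are *fillers*.

Given keys $A_z\in\mathbb F_2^{\ell+1}$, form a list of coordinates by following the pebbling.

- When $z$ is created, append $X_z^{A_z[l]}[i,l]$ for $l=1,\dots,\ell+1$ and, for each $l$, for $i=1,\dots,d$.
- When $z$ is removed, append $X_z^{1+A_z[l]}[i,l]$ in the same order.

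This gives
$$j_0=Td(\ell+1)=o(\epsilon n)\tag{2}$$
distinct coordinates. Extend the list to length $k-1$ by fixed fillers. There are enough coordinates, since we need at most $d+j_0+k$ and $x$ has $3k-\log k-1$.

Let $G_A$ be the permuted copy of $G_{n,d}$ in which this list plays the role of $x_{d+1},\dots,x_{d+k-1}$. Write $v_j(x;A)$ for its parity vectors. Row $i$ of every array contributes to parity $i$.

If the $j$th entry of the list belongs to a register $w$, we call $w$ *moving* at step $j$. The other registers present at that time are *resting*. No register moves when $j=0$ or $j>j_0$. By the pebbling rule, the predecessors of a moving register's node are held in resting registers $u,u'$.

Let $U_{w,j}$ be $U_w$ with entry $(i,l)$ set to zero unless exactly one of $X_w^0[i,l],X_w^1[i,l]$ is among the first $j$ entries of the list. This pattern of zeros does not depend on the keys. A pair with one listed member contributes $X_z^0[i,l]+A_z[l]U_z[i,l]$ to its parity. The contribution of any other pair is independent of the keys. For any two families of keys $A,K$, we therefore have
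$$v_j(x;A)=v_j(x;K)+U_{w,j}(A_w+K_w)+\sum_{z\text{ resting}}U_z(A_z+K_z),\tag{3}$$
where the term for $w$ is absent if no register moves.

### C.2 The generator

For each register, draw independent uniform vectors $K_z\in\mathbb F_2^{\ell+1}$ and $\mathbf s_z\in\mathbb F_2^\ell$. Set
$$\Delta_z=(\mathbf s_z,1),\qquad A_z=K_z+b_z\Delta_z .$$
The family $A$ is uniform and independent of the family $\Delta$. These keys are shared by all examples. The target is $G_A$, but the generator uses only $K$, $\Delta$ and the coefficients in (1). Its flag $\theta$ will be $1$ only for the test point.

**Algorithm 1: GenerateExample$(\theta)$**

1. Draw $X=(a,a_0,\omega,x)$ uniformly. If $t=1$, set $\theta=0$ and return $X$ with its label, which does not depend on the keys. Otherwise let $j=t-2+a_0$, and set $\theta=0$ if $j\le j_0$.
2. If a register $w$ is moving, let $\sigma=U_{w,j}\Delta_w$ and take $f_0,\dots,f_3$ from (1). Otherwise set all of these to zero.
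3. For each resting $z$, draw $\xi_z\sim\mathrm{Ber}(\rho)^d$. Independently for each $i\in[d]$, draw $\tilde\nu_i$ uniformly if some $\xi_{z,i}=1$, and from $\mathrm{Ber}(\rho)$ otherwise.
4. Independently, draw $(\tau,B)$ from Lemma B.3 applied to the law of $\tilde\nu$. Draw a quadruple in $\mathcal C_\tau$ with sum $f_3\sigma$ from Lemma B.1.
5. For those predecessors of $w$ that exist, set
$$\mu_u=p_{00}+p_{10}+f_1\sigma,\qquad \mu_{u'}=p_{00}+p_{01}+f_2\sigma .$$
If $\theta=1$, set $\mu_{\mathrm{out}}=\mathbf 1$, the all-ones vector. All other $\mu_z$ are zero.
6. For each resting $z$, redraw $X_z^1$ so that $U_z$ is uniform subject to $U_z\Delta_z=\mu_z+B\xi_z$.
7. Overwrite the pad so that $v_j(x;K)=p_{00}+f_0\sigma+B\tilde\nu$.
8. Return $X$ with the label $y=(-1)^{\omega_1+\dots+\omega_t+\mathrm{maj}(\tau)}$.

The entries of $\tilde\nu$ are independent, and each is $1$ with probability at most $(W+1)\rho\le n^{-2\kappa}$. For large $n$ this gives $\mathbb P[\tilde\nu\ne0]\le dn^{-2\kappa}\le2^{-N-2}$, as line 4 requires. Since $N\ge(\kappa/3)\log n-2$, it also gives
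$$\mathbb P[|\tilde\nu|>h]\le2^dn^{-2\kappa h}\le n^{-(\kappa^2/400)\log n}.\tag{4}$$

### C.3 The labels are correct

From now on, $\theta$ denotes the flag after line 1.

**Claim C.1.** *In a call with $t\ge2$, let $\nu=\tilde\nu+\sum_{z\text{ resting}}b_z\xi_z$ and $p=p_{b_ub_{u'}}$, where absent registers have value $0$. Then $(\xi,\nu)$ has the same law as $(\xi,\tilde\nu)$, and*
$$v_j(x;A)=p+B\nu+\theta b_{\mathrm{out}}\mathbf 1 .\tag{5}$$

*Proof.* If some $\xi_{z,i}=1$, then both $\tilde\nu_i$ and $\nu_i$ are uniform given $\xi$. Otherwise they are equal. Different indices $i$ are independent, which proves the first assertion.

Substitute lines 5–7 into (3), using $A_z+K_z=b_z\Delta_z$. Apart from $B\nu+\theta b_{\mathrm{out}}\mathbf 1$, the result is
$$p_{00}+b_u(p_{00}+p_{10})+b_{u'}(p_{00}+p_{01})+(f_0+f_1b_u+f_2b_{u'}+b_w)\sigma .$$
By (1), the last term equals $b_ub_{u'}f_3\sigma=b_ub_{u'}(p_{00}+p_{01}+p_{10}+p_{11})$. Checking the four values of $(b_u,b_{u'})$ shows that the expression equals $p$. ∎

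**Lemma C.2.** *Each call satisfies $G_A(X)=(-1)^{\theta b_{\mathrm{out}}}\,y$, except with probability at most $n^{-(\kappa^2/400)\log n}$.*

*Proof.* This is immediate when $t=1$. Otherwise, note that $\Psi(v+\mathbf 1)=\Psi(v)+1$. If $|\nu|\le h$, then (5) and Lemma B.3(1) give $\Psi(v_j(x;A))=\mathrm{maj}(\tau)+\theta b_{\mathrm{out}}$. Now apply (4). ∎

### C.4 The inputs look uniform

Let $H_0$ be the following experiment. Generate $m$ training points with flag $0$ and a test point $X^*$ with flag $1$. Give the training points their true labels under $G_A$. Apply one uniformly random permutation to the coordinates of all the points, run $\mathcal L_n$, and output the product of its prediction and the true test label.

**Lemma C.3.** *The output of $H_0$ has expectation at least $\epsilon-2Tn^{-3}$.*

*Proof.* We first describe $H_0$ in terms of the independent families $A$ and $\Delta$, without using $K$. In a call with $t\ge2$, draw $(\xi,\nu)$, independently draw $(\tau,B)$, and draw $p$ uniformly from $\mathcal C_\tau$. Complete $p$ to a quadruple using the appropriate conditional law from Lemma B.1. Carry out lines 5 and 6, and choose the pad to satisfy (5).

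By Claim C.1 and the uniform marginals in Lemma B.1, this is the same experiment. In this description, $(\xi,\nu,\tau,B,p)$ is drawn without reference to $\sigma$. The vector $\sigma$ affects only $\mu_u$ and $\mu_{u'}$.

**The hybrids.** Order the registers by a topological order of their nodes, breaking ties arbitrarily. In $H_q$, line 6 draws $U_z$ uniformly, with no constraint, whenever $z$ is among the first $q$ registers. The pad is still chosen to satisfy (5).

In the last hybrid, all coordinates outside the pad are uniform. Given those coordinates, the right side of (5) is uniform by Lemma B.3(2), and hence so is the pad. All points are therefore uniform and independent of one another and of $A$. After the permutation, the target is a uniformly permuted copy of $G_{n,d}$. The expected output is at least $\epsilon$.

**Adjacent hybrids.** Let $z$ be the $q$th register. Suppose that we receive either LPN samples with unknown secret $\mathbf s_z$ and noise rate $\rho/2=\ell^{-\delta}$, or uniform vectors. We simulate $H_{q-1}$ in the first case and $H_q$ in the second. We draw $A$ and all other secrets ourselves. The node values are fixed and may be built into the distinguisher. Only two kinds of call involve $\Delta_z$.

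*Case 1: $z$ is moving.* We cannot compute $\sigma$. However, $u$ and $u'$ precede $z$, so $U_u$ and $U_{u'}$ are unconstrained in both hybrids. Thus $\sigma$ is not needed.

*Case 2: $z$ is resting.* We can compute $\mu_z$, since we know the secret of any moving register. Draw $\nu$ and the vectors $\xi_{z'}$ for $z'\ne z$ from their joint law. Given these, the entries of $\xi_z$ are independent. Let $\pi_i$ be the conditional probability that $\xi_{z,i}=1$.

Given only the other $\xi_{z'}$, the observed value of $\nu_i$ occurs together with $\xi_{z,i}=1$ with probability $\rho/2$. It occurs together with $\xi_{z,i}=0$ with probability at least $(1-\rho)\rho\ge\rho/2$. Hence $\pi_i\in[\rho/2,1-\rho/2]$.

Take $d$ fresh challenge vectors as the rows of a matrix $V$. To the last entry of row $i$, add $(B^{-1}\mu_z)_i$ and an independent bit with law
$$\mathrm{Ber}\Big(\frac{\pi_i-\rho/2}{1-\rho}\Big).$$
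Set $U_z=BV$.

For LPN challenges, the total error in row $i$ has law $\mathrm{Ber}(\pi_i)$. So $V$ is uniform subject to $V\Delta_z=B^{-1}\mu_z+\xi_z$, with $\xi_z$ correctly distributed. As $B$ is invertible, $U_z$ has exactly its law in $H_{q-1}$. For uniform challenges, $U_z$ is uniform and independent of the other draws, as in $H_q$.

**Size of the distinguisher.** All our random choices are independent of the challenge. By averaging, we may fix them without decreasing the distinguishing gap. The learner's inputs then become affine functions of the challenge, each involving at most $n$ of its bits. By (5), the true labels become constants.

The distinguisher is thus larger than $\mathcal L_n$ by a factor of at most $\mathrm{poly}(n)$. Since $n\le\ell^{2/\alpha}$, the relevant version of Assumption 2.1 bounds its gap by $n^{-3}$ for large $n$. The expected outputs of adjacent hybrids differ by at most $2n^{-3}$, and there are at most $T$ registers. ∎

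## D Correctness of the reduction (proofs of Theorems A.1 and 2.4)

### D.1 Proof of Theorem A.1

Run $H_0$ with the labels returned by the generator in place of the true labels. Let $\hat y$ be the prediction, and let $y^*$ be the label returned with the test point. Our guess for $(-1)^{b_{\mathrm{out}}}$ is $\hat y\,y^*$.

Since $T\ge1$, we have $\epsilon\ge1/n$. Since $m\le n^{c\log n}$, the conclusion of Lemma C.2 holds for all $m+1$ calls except with probability $o(\epsilon)$. By (2), the test flag is reset to zero with probability at most $(j_0+2)/k=o(\epsilon)$. Outside these events, $\hat y\,y^*(-1)^{b_{\mathrm{out}}}$ equals the output of $H_0$. Lemma C.3 now gives
$$\mathbb E\big[\hat y\,y^*(-1)^{b_{\mathrm{out}}}\big]\ge\epsilon-o(\epsilon)\ge\epsilon/2,$$
uniformly over the circuit and its input.

The input of the circuit enters Algorithm 1 only through $f_0$ in line 7, when an input node is moving. In particular, the law of the random choices does not depend on the input. Once these choices are fixed, $y^*$ is a constant, and each bit given to the learner is a constant, an input bit or its negation.

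Only pebbled input nodes can influence the output, and there are at most $T\le n$ of them. By Hoeffding's inequality, the majority of $O(n/\epsilon^2)=O(n^3)$ independent runs errs on a given input with probability less than $2^{-n}$. By a union bound, some fixed choice of all the randomness is correct on every input. ∎

Majority has circuits of polynomial size and logarithmic depth. The resulting circuit therefore has depth $\mathrm{depth}(\mathcal L_n)+O(\log n)$ and size $\mathrm{poly}(n)\cdot\mathrm{size}(\mathcal L_n)$.

### D.2 Pebbling an iterated circuit

**Lemma D.1** (Bennett [17]). *Fix $\gamma>0$, and let $F$ have size $O(\lambda^\gamma)$. Each output bit of the $\lambda$-fold iterate of $F$ has a circuit that can be pebbled with $O(\lambda^{2\gamma})$ pebbles and $O(\lambda^{1+\gamma})$ moves.*

*Proof.* Let $D=\lceil1/\gamma\rceil$ and $q=\lceil\lambda^{1/D}\rceil$. Concatenate $\lambda$ copies of $F$, followed by identity maps, to obtain $q^D=O(\lambda)$ stages. By inserting copy gates, we may assume that each stage has its own output nodes. Call those of stage $i$ *layer $i$*. Layer $0$ consists of the inputs, which we pebble first.

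If layer $i-1$ is pebbled, we can toggle layer $i$ in $O(\lambda^\gamma)$ moves. We pebble all unpebbled nodes of stage $i$ in topological order, and remove the unwanted pebbles in reverse order.

To toggle layer $i+q^e$ from layer $i$, recursively toggle the layers $i+q^{e-1},i+2q^{e-1},\dots,i+q^e$. Then toggle the first $q-1$ of them again, in reverse order. At $e=D$ this uses at most $(2q)^D=O(\lambda)$ basic toggles, and $O(Dq)=O(\lambda^\gamma)$ layers are pebbled at any time. ∎

### D.3 Proof of Theorem 2.4

*Item 1.* Suppose that such learners exist. By Lemma 2.3, they have advantage $\epsilon$ on the orbit of $G_{n,d}$. A circuit with $T$ nodes has a pebbling with $T$ moves and $T$ pebbles. Apply Theorem A.1 with $\alpha=1/2$, taking $n$ to be the least power of two with $n^\kappa\ge T$. For large $T$ we also have $T\le\epsilon n^{1/2}$. We obtain an equivalent circuit of size $\mathrm{poly}(T)$ and depth $\mathrm{polylog}(T)$. Hence $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.

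Conversely, the prediction of the learner in Proposition 3.1(a) is a polynomial-time function of its input. If $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, this function has circuits of polynomial size and polylogarithmic depth.

*Items 2 and 3.* Set $\alpha=\beta/4$, take $\kappa,c,d$ as in Appendix A, and let $\gamma=\kappa/4<\beta/4$. Suppose that learners of the stated size have depth $O(n^{r-\beta})$ and advantage $\epsilon=\Omega(n^{r-1})$.

Let $F_\lambda$ be any circuits of size $O(\lambda^\gamma)$ with equally many inputs and outputs. Let $n$ be the least power of two with $n^{r-\beta/2}\ge\lambda$, so that $\lambda\le n\le\mathrm{poly}(\lambda)$. For each output bit of the iterate, Lemma D.1 gives a pebbling with
$$W=O(\lambda^{2\gamma})=o(n^\kappa),\qquad T=O(n^{r-\beta/2+\gamma})=o(\epsilon n^{1-\alpha}).$$
Apply Theorem A.1 to all output bits in parallel. This computes the iterate in depth
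$$O(n^{r-\beta})=O(\lambda\, n^{-\beta/2})=O(\lambda^{1-\beta/2}).$$
The size is $\lambda^{O(1)}$ in item 2 and $\lambda^{O(\log\lambda)}$ in item 3. This contradicts the corresponding version of Assumption 2.2. ∎
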